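# Recycled Cash in Sampled Networks: A Repayment Ceiling for Closed Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Kaissi (2026b) shows that Dirichlet sampling of a liability graphon lowers repayment when cash passes through one layer of dealers. We ask how this loss compounds when the same cash is used many times. At concentration $\gamma$, the answer is governed by the solution $\theta(\gamma,N)\in(0,1)$ of $1/\theta-1+\log\theta=(\log N)/\gamma$. Take any bounded kernel, with reserve targets that ignore missed receipts and are covered by opening liquidity. If cash is recycled at most $V\ge3$ times on average, large sampled networks keep at least a fraction $\theta(\gamma',V)^{1+1/\lfloor\log V\rfloor}$ of graphon repayment. Here $\gamma'$ is $\gamma$ times the ratio of the smallest to the largest obligation. For equal obligations the bound is sharp as $V\to\infty$. In a connected closed core of $n$ identical banks with no spare liquidity or reserve feedback, every repayment rate is a graphon equilibrium. The sampled rates stop at $(1+o(1))\theta(\gamma_n,n)$ whenever $\gamma_n$ is bounded away from zero. At $\gamma_n=2\log n$ the limit is about $42.4\%$. For vanishing spare liquidity and feedback, we find the limiting set of equilibrium rates outside two boundary cases. Sampling can then leave only nearly frozen equilibria, although the graphon supports full payment.

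(JEL C72, D85, E42, G21)

*Keywords:* directed graphons, liquidity recycling, payment freezes, Dirichlet environments, stationary distributions.

## 1. Introduction

One pound can settle many debts, provided that each bank which receives it still owes something. In the settlement game of El Kaissi (2026a), a bank whose receipts exceed its obligations keeps the difference. A graphon can match every bank's claims to its debts, so that no cash is stranded in this way. A network sampled from that graphon does not. With one layer of dealers and unit Dirichlet concentration, El Kaissi (2026b) computes a resulting shortfall of about 14 percentage points.

How does the shortfall grow when cash must pass through many banks? Adding the one-layer loss over $V$ passes suggests an error of order $V/\sqrt\gamma$. Theorem 1 shows that the relative shortfall is at most of order $\sqrt{(\log V)/\gamma}$. It covers every bounded kernel, provided that reserves do not respond to missed receipts and opening liquidity covers them. Proposition 2 shows that the theorem's leading constant is exact for equal obligations.

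Recycling is strongest in a closed core, where banks owe only each other. El Kaissi (2026b, Section 4.3) notes that such a core can support every constant repayment fraction. His persistence theorems do not apply there. For identical banks and a connected kernel, Theorem 3 identifies the surviving part of this continuum. It shrinks to zero if $\gamma_n/\log n\to0$, fills the unit interval if $\gamma_n/\log n\to\infty$, and ends at an explicit ceiling in between. Theorem 4 adds small spare liquidity and weak precautionary feedback. The sampled game then behaves like the graphon game with its payment cap lowered to the ceiling. If the ceiling lies below the graphon's tipping point, only the freeze survives.

**Related literature.** Mechanical clearing is due to Eisenberg and Noe (2001). Error bounds for sampled graphon games deteriorate polynomially as the contraction margin closes (Parise and Ozdaglar, 2023; El Kaissi, 2026b, Theorem 9). The latter bound is two-sided and holds bank by bank, but needs $\gamma_n/\log n\to\infty$. Theorem 1 is one-sided and aggregate, holds at fixed concentration, and depends logarithmically on recycling. Amini and Wu (2026) identify equilibrium limits on sparse networks when local iterations contract or coalesce. Theorems 3 and 4 impose neither condition and let the economy vary with $n$.

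Theorem 3 also determines the largest stationary probability of a Dirichlet random Markov matrix to first order. For directed configuration models, Caputo and Quattropani (2020) find its order under bounded degrees, and Cai et al. (2021) relate it to the largest in-degree. Calvert et al. (2025) prove asymptotic uniformity for dense matrices with i.i.d. weights.

Our main tool, Lemma 6, is a form of the known time-reversal property of Dirichlet environments (Sabot, 2011; Sabot and Tournier, 2017, Lemma 3). Gamma laws for randomly split loads in layered systems appear in Coppersmith et al. (1996). We control a random matrix by averaging over several walks, as in Bordenave et al. (2018).

## 2. The settlement game and the sampler

### 2.1 Repayment

Bank $i$ owes $\bar p_i$, and a share $\Pi_{ij}$ of this is due to bank $j$. Put $K=\Pi^\top$, so that $K$ turns cash payments into receipts. The bank has opening liquidity $e_i$ and a reserve target $h_i$, which rises by $\nu_i\ge0$ per pound of missed receipts. A profile $s\in[0,1]^n$ of early repayment fractions is an equilibrium if

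$$s=\operatorname{clip}\!\left(\frac{e-h+K(\bar ps)-\nu K(\bar p(1-s))}{\bar p}\right)\tag{1}$$

at every bank with $\bar p_i>0$, and $s_i=0$ elsewhere. Products are coordinatewise, and clip projects onto $[0,1]$. There are least and greatest equilibria $s_n^-$ and $s_n^+$.

Write $\langle v\rangle=n^{-1}\sum_iv_i$ and $\|v\|_r=\langle|v|^r\rangle^{1/r}$. The repayment rate is $\operatorname{RR}(s)=\langle\bar ps\rangle/\langle\bar p\rangle$.

The graphon economy has types in $[0,1]$ and bounded marks. On a positive-measure set $A$ of debtors, $0<p_{\min}\le\bar p\le p_{\max}$. The bounded kernel $P\ge0$ has unit row integrals on $A$. Both $\bar p$ and the rows of $P$ vanish off $A$. Equilibria solve (1) with $K$ replaced by $\mathcal Kf(x)=\int P(y,x)f(y)\,dy$, and integrals replace averages.

### 2.2 Sampling

We use the Sparsemax–Dirichlet sampler of El Kaissi (2026b) at a fixed sharpening parameter, and $P$ denotes its target kernel. Types $x_1,\dots,x_n$ are independent and uniform. They determine the marks and the mean shares $w_{ij}$, with $w_{ii}=0$ and unit sums on debtor rows. Given the types, these rows of $\Pi$ are independent, with laws $\operatorname{Dirichlet}((\gamma w_{ij})_j)$ for a finite concentration $\gamma>0$.

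We take two almost-sure facts from the proofs of Lemma 16 and Theorem 5 of that paper. First,

$$\max_{i\ne j}\big|(n-1)w_{ij}-P(x_i,x_j)\big|=O\big(\sqrt{\log n/n}\big).\tag{2}$$

Second, the step kernel with values $nw_{ij}$, sorted by type, converges to $P$ in $L^1$.

### 2.3 Closed cores and the ceiling

In this paper a *closed core* has $A=[0,1]$, $\bar p\equiv1$ and common marks $e,h,\nu$. Its kernel is balanced and connected:

$$\int P(y,x)\,dy=1\ \text{ for a.e. }x,\qquad \int_{S\times S^c}P>0\ \text{ whenever }0<|S|<1.$$

Examples are the constant kernel and a directed cycle of equal blocks.

Let $J(y)=y-1-\log y$. For $N>1$, define the *ceiling* $\theta(\gamma,N)\in(0,1)$ by

$$\gamma J(1/\theta)=\log N.\tag{3}$$

Then $\theta\sim\gamma/\log N$ when $\gamma/\log N\to0$, and $1-\theta\sim\sqrt{2\log N/\gamma}$ when $\gamma/\log N\to\infty$.

## 3. How much repayment survives recycling?

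Suppose that $\nu=0$ and $e\ge h$. This includes mechanical clearing with nonnegative liquidity. Let $s$ be a graphon equilibrium with nonzero payments $p=\bar ps$. A debtor passes on the fraction $q=p/(e-h+\mathcal Kp)$ of its spare resources, and we set $q=0$ where $p=0$. The *recycling number* is

$$\mathcal V(s)=\frac{\sum_{r\ge0}\int(q\mathcal K)^rp}{\int p}.$$

It is the expected number of payments, including the present one, that a randomly chosen pound of payments goes on to finance.

**Theorem 1 (A logarithmic loss on every graphon).** *Suppose that $\nu=0$ and $e\ge h$, and fix $\gamma>0$. Let $s$ be a nonzero graphon equilibrium with $\mathcal V(s)\le V$, where $3\le V<\infty$. Put $\gamma'=\gamma p_{\min}/p_{\max}$. As $n\to\infty$,*

$$\operatorname{RR}(s_n^-)\ge\theta(\gamma',V)^{\,1+1/\lfloor\log V\rfloor}\operatorname{RR}(s)-o_P(1).\tag{4}$$

*In particular, the relative shortfall is at most $(1+1/\lfloor\log V\rfloor)\sqrt{2\log V/\gamma'}+o_P(1)$.*

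The proof removes the payment cap, compares the resulting flows with gamma variables, and then charges for the cash that the cap strands.

The converse uses only cash feasibility. It therefore covers any behavioural rule under which creditors are paid pro rata.

**Proposition 2 (The ceiling binds).** *Consider a closed core, and fix $\epsilon\in(0,1)$ and $\gamma_0>0$. There are $c>0$ and $N_0$ such that the following holds almost surely for all large $n$, all $N\in[N_0,n]$ and all $\gamma\ge\gamma_0$. With probability at least $1-N^{-c}$ given the types, every $s\in[0,1]^n$ with $s\le Ks+1/N$ satisfies*

$$\operatorname{RR}(s)\le\theta(\gamma,N^{1-\epsilon})+N^{-c}.$$

To compare the two bounds, give a closed core $\nu=0$ and $e-h=1/(V-1)$. Its unique graphon equilibrium is full payment, with recycling number $V$. Proposition 2 applies to every sampled equilibrium with $N=V-1$. Let $V\to\infty$ and then $\epsilon\to0$. By (A.1) below, the bounds agree up to a factor $1+o(1)$, uniformly in $\gamma\ge\gamma_0$.

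At fixed concentration, this economy therefore repays about $\gamma/\log V$. When $\log V\ll\gamma\le V^{o(1)}$, its shortfall is asymptotic to $\sqrt{2\log V/\gamma}$.

## 4. Which equilibria of a closed core survive?

Throughout this section the concentration $\gamma_n$ is any deterministic sequence with $\gamma_n\ge\gamma_0>0$.

### 4.1 A continuum of equilibria

If $e=h$ and $\nu=0$, every constant in $[0,1]$ is a graphon equilibrium.

**Theorem 3 (The surviving interval).** *Consider a closed core with $e=h$ and $\nu=0$. With probability tending to one, there is a unique vector $u$ with $Ku=u$ and $\langle u\rangle=1$, and the sampled equilibria are the profiles $mu$ with $0\le m\le1/\max_iu_i$. Moreover,*

$$\operatorname{RR}(s_n^+)=\frac1{\max_iu_i}=(1+o_P(1))\,\theta(\gamma_n,n).$$

The ceiling does not depend on the kernel. It is asymptotic to $\gamma/\log n$ at fixed concentration. It is about $31.8\%$ at $\gamma_n=\log n$ and $42.4\%$ at $\gamma_n=2\log n$. The greatest repayment rate tends to one in probability exactly when $\gamma_n/\log n\to\infty$.

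### 4.2 When sampling selects the freeze

Fix $a\in\mathbb R$ and $b\ge0$, and let

$$e-h=\delta_na,\qquad\nu=\delta_nb,\qquad0<\delta_n\to0.\tag{5}$$

For $0<a<b$, the graphon has a freeze and full payment, each with a strict margin. Between them lies the constant equilibrium $m_*=1-a/b$.

**Theorem 4 (Sampling lowers the payment cap).** *Consider a closed core with marks (5). Put $N_n=\min\{n,1/\delta_n\}$ and $\theta_n=\theta(\gamma_n,N_n)$, and suppose that $\theta_n\to\theta_*\in[0,1]$. The set of values $\operatorname{RR}(s)/\theta_n$ over all sampled equilibria converges in probability, in Hausdorff distance, to*

$$\begin{cases}\{0\},&a<b(1-\theta_*),\\ \{0,\ m_*/\theta_*,\ 1\},&b(1-\theta_*)<a<b,\\ \{1\},&a>b.\end{cases}$$

*Uniformly over these equilibria, $\|s-\operatorname{RR}(s)u\|_1=o_P(\theta_n)$, with $u$ as in Theorem 3.*

Circulating cash distributes itself in proportion to $u$. At repayment rate $m$, banks with $u_i>1/m$ reach their cap and strand cash. On an exponential scale, their share is $\exp(-\gamma J(1/m))$. The rate can be sustained if this share is small relative to spare liquidity, or so small that no such bank is sampled. These two possibilities give the minimum in $N_n$.

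For example, take $\gamma_n=2\log n$ and $\delta_n=1/n$. The range of coexistence shrinks from $0<a/b<1$ to approximately $0.576<a/b<1$. Since $\delta_n$ may vanish arbitrarily slowly, the theorem also applies to a fixed economy with weak feedback.

**Corollary 5 (Only the freeze survives).** *Consider a closed core with $e-h=\delta a$ and $\nu=\delta b$, where $0<a<b$. For fixed $\gamma>0$ and every $\epsilon>0$,*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pr\left(\operatorname{RR}(s_n^+)>\frac{\epsilon\gamma}{\log(1/\delta)}\right)=0.$$

## 5. Conclusion

Without reserve feedback, and with reserves covered by opening liquidity, concentration need only be large relative to the logarithm of recycling for sampled networks to retain graphon repayment. In a closed core the same comparison gives an exact asymptotic ceiling. Under weak feedback, the position of that ceiling decides whether a paying equilibrium coexists with the freeze.

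The closed-core results require identical banks. We have not treated the boundary cases $a=b$ and $a=b(1-\theta_*)$, or feedback of fixed strength outside the limit in Corollary 5. Nor have we shown that the factor $p_{\min}/p_{\max}$ in Theorem 1 is best possible.

## Appendix A. Proofs

### A.1 Preliminary bounds

We condition on the types, and "whp" means with probability tending to one. Positive constants $c,C$ may depend on the kernel, on $\gamma_0$ and on other fixed parameters. Put $\ell=\log n$. Write $(x)_k$ for the rising factorial and $\beta_k=(k-1)!/(\gamma+1)_{k-1}$. Let $\Gamma_r$ be a gamma variable with shape $r$ and unit scale, with $\Gamma_0=0$.

**The ceiling.** Since $J(y)/y$ increases on $[1,\infty)$, we have $J(ty)\ge tJ(y)$ for $t,y\ge1$. Also $y/2-1\le J(y)\le y$ and $J(y)\ge(\log y)^2/2$ there. Hence $\theta=\theta(\gamma,N)$ satisfies

$$\theta(\gamma,N^{1-\epsilon})\le\frac{\theta}{1-\epsilon},\qquad\frac{\log N}\gamma\le\frac1\theta\le2+\frac{2\log N}\gamma,\qquad\log\frac1\theta\le\sqrt{\frac{2\log N}\gamma}.\tag{A.1}$$

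**Mean shares in a closed core.** Write $w(T,T')=\sum_{i\in T,j\in T'}w_{ij}$, and likewise for $\Pi$. There are $C_0\ge1$ and $c_0\in(0,1)$ such that almost surely, for large $n$,

$$w_{ij}\le\frac{C_0}n,\qquad\Big|\sum_iw_{ij}-1\Big|\le n^{-1/3},\qquad w(T,T^c)\ge c_0\min\{|T|,|T^c|\}\ \text{ for all }T.\tag{A.2}$$

The first two bounds follow from (2), balance and Hoeffding's inequality. They imply the third when $\min\{|T|,|T^c|\}\le n/(4C_0)$.

For the remaining sets, use the $L^1$ convergence of the step kernel. It suffices that $\int_{S\times S^c}P$ is bounded away from zero when $|S|$ is bounded away from zero and one. Otherwise a weak limit $f$ of indicators satisfies $0<\int f<1$ and, by compactness of $\mathcal K$, also $\iint f(x)P(x,y)(1-f(y))=0$. Types in $\{f>0\}$ then owe only types in $\{f=1\}$. Balance forces these sets to have equal measure, which contradicts connectedness.

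**Sums of shares.** Let $B$ be a sum of entries in one row, with mean $\mu$. Its product with an independent $\Gamma_\gamma$ has the law of $\Gamma_{\gamma\mu}$. Independence of the rows and Jensen's inequality give, for convex $\Phi$,

$$\mathbb E\,\Phi(\Pi(T,T'))\le\mathbb E\,\Phi\big(\Gamma_{\gamma w(T,T')}/\gamma\big).\tag{A.3}$$

In a closed core, the claims $\bar z=K\mathbf1$ therefore satisfy $\|\bar z\|_r=O_P(1)$ for every fixed $r$.

**Walks.** Run several walks with transition matrix $\Pi$, one after another and independently given $\Pi$. After averaging over $\Pi$, they obey the following rule (Blackwell and MacQueen, 1973). Suppose that bank $i$ has been left $r$ times. With probability $\gamma/(\gamma+r)$, the next departure is a *fresh* draw from $w_{i\cdot}$. Otherwise it *copies* a uniformly chosen earlier departure from $i$.

A *collision* is a fresh draw that lands on a bank already visited. In a closed core, each of $t$ steps is a collision with conditional probability $O(t/n)$.

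### A.2 The lower bound on repayment

*Proof of Theorem 1.* Choose units so that $p_{\max}=1$, and evaluate $q$ at the sampled types. Fix $\lambda\in[0,1]$ and an integer $k\ge2$. Starting from zero, define

$$Y^{t+1}=q(e-h+KY^t),\qquad y^{t+1}=\min\{\bar p,\ q(\lambda(e-h)+Ky^t)\}.$$

Both vanish at banks without debts, as do all expressions below. By induction, $y^t\le\lambda Y^t$ and $y^t\le\bar ps_n^-$. Moreover,

$$\lambda Y^{t+1}-y^{t+1}\le(\lambda Y^{t+1}-\bar p)_++qK(\lambda Y^t-y^t).$$

For $y\ge0$ we have $(y-\bar p)_+\le c_ky^k\bar p^{1-k}$, where $c_k=(k-1)^{k-1}/k^k$. Thus

$$\langle\bar ps_n^-\rangle\ge\lambda\langle Y^t\rangle-c_k\lambda^k\sum_{r<t}\big\langle(qK)^r\big((Y^{t-r})^k\bar p^{1-k}\big)\big\rangle.\tag{A.4}$$

*Limits of the averages.* Fix $r,t$ and $k\ge1$. Expand $\langle(qK)^r((Y^t)^k\bar p^{1-k})\rangle$ over $k$ paths that end at a common bank and one path of length $r$ that leaves it. Their union is connected. Each distinct directed edge contributes $O(1/n)$ to the expectation. A pattern with $v$ vertices and $d$ distinct edges therefore contributes $O(n^{v-d-1})$, so only trees remain in the limit.

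The same count shows that the variance is $O(1/n)$. Indeed, two vertex-disjoint configurations use independent rows, and two overlapping ones form a connected graph.

In a tree, the $k$ paths merge towards the common bank, and no vertex has two outgoing edges. An edge used $m$ times contributes $\mathbb E\Pi_{ij}^m=\beta_mw_{ij}(1+O(1/n))$. Now use (2) and the law of large numbers for bounded U-statistics. The average converges in probability to $\int(q\mathcal K)^r(\mu_k^t\bar p^{1-k})$, where $\mu_k^0=0$ and

$$\mu_k^{t+1}=\sum_{\mathcal P}\prod_{B\in\mathcal P}\chi^t_{|B|},\qquad\chi_1^t=q(e-h+\mathcal K\mu_1^t),\qquad\chi_m^t=\beta_mq^m\mathcal K\mu_m^t\quad(m\ge2).$$

The sum is over set partitions of $\{1,\dots,k\}$. Each block collects the paths with a common last edge, and a path of length zero forms its own block.

*Comparison with gamma moments.* We claim that $\mu_k^t\le(\gamma p)_k/\gamma^k$ for all $k$ and $t$. Suppose this holds at $t$. Then $\chi_1^t\le p$. Since $p\le1$, we also have $\mu_m^t\le p(\gamma)_m/\gamma^m$. Together with $q\mathcal Kp\le p$, this gives

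$$\chi_m^t\le\gamma p\,(m-1)!/\gamma^m.$$

The identity $\sum_{\mathcal P}\prod_{B\in\mathcal P}x(|B|-1)!=(x)_k$ completes the induction. It follows that

$$\mu_k^t\bar p^{1-k}\le M_kp,\qquad M_k=\prod_{i=1}^{k-1}(1+i/\gamma').$$

Also $p-\mu_1^t=(q\mathcal K)^tp\to0$ in $L^1$, because $\mathcal V(s)<\infty$. Let $n\to\infty$ and then $t\to\infty$ in (A.4). We obtain

$$\operatorname{RR}(s_n^-)\ge(\lambda-c_k\lambda^kVM_k)\operatorname{RR}(s)-o_P(1).$$

*Choice of parameters.* Put $j=k-1$ and $\lambda=(1+1/j)(VM_k)^{-1/j}$. Then $\lambda\le1$ because $V\ge3$, and the bracket equals $(VM_k)^{-1/j}$.

Let $z=1/\theta(\gamma',V)$ and $j_0=\gamma'(z-1)\ge\log V$, and take $j=\lfloor j_0\rfloor$. The function $g(x)=\log z-\log(1+x/\gamma')$ is decreasing and nonnegative on $[0,j_0]$. Its integral there is $\gamma'J(z)=\log V$. Hence

$$\log V\le\sum_{i=0}^jg(i)=(j+1)\log z-\log M_k.$$

So $(VM_k)^{-1/j}\ge z^{-1-1/j}$, which proves (4). The shortfall bound follows from (A.1). ∎

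### A.3 Gamma inputs and outputs

Consider a finite directed graph with positive edge weights $\omega$. Let $\omega_v^{\rm in}$ and $\omega_v^{\rm out}$ be the total weights entering and leaving $v$. A *sink* has no outgoing edges. Suppose that $\alpha_v=\omega_v^{\rm out}-\omega_v^{\rm in}\ge0$ at every other vertex.

At each such vertex, draw Dirichlet transition probabilities whose parameters are the outgoing weights, and an input $\xi_v\sim\Gamma_{\alpha_v}$. All draws are independent. Let $\Pi(\pi)$ be the product of transition probabilities along a path $\pi$. The mass absorbed at sink $i$ is

$$X_i=\sum_v\xi_v\sum_{\pi:v\to i}\Pi(\pi).$$

Let $\omega+\pi$ add one to an edge weight for each traversal by $\pi$. For a path from $v$ to a sink $i$, this raises $\alpha_v$ and $\omega_i^{\rm in}$ by one. It leaves every other input shape and sink weight unchanged. The gamma and Dirichlet densities give, for $F\ge0$,

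$$\mathbb E_\omega[\xi_v\Pi(\pi)F(X)]=\alpha_v\,\mathbb E_\omega[\Pi(\pi)]\;\mathbb E_{\omega+\pi}[F(X)].\tag{A.5}$$

**Lemma 6 (Time reversal).** *The $X_i$ are independent, and $X_i\sim\Gamma_{\omega_i^{\rm in}}$.*

*Proof.* We adapt the path-reversal argument of Sabot and Tournier (2017). If $\pi$ uses edge $f$ exactly $n_f$ times and leaves vertex $x$ exactly $n_x$ times, then

$$\mathbb E\,\Pi(\pi)=\frac{\prod_f(\omega_f)_{n_f}}{\prod_x(\omega_x^{\rm out})_{n_x}}.$$

Run a walk backwards from $i$, choosing its first edge in proportion to weight. At any other vertex $x$, use a Pólya urn containing the incoming edges and a stopping option of weight $\alpha_x$. The initial total weight is $\omega_x^{\rm out}$. This walk retraces $\pi$ and stops at $v$ with probability $\alpha_v\mathbb E\Pi(\pi)/\omega_i^{\rm in}$.

The backward walk is a mixture of finite Markov chains, and it stops almost surely. Otherwise it would reach a set of non-sinks on which $\alpha=0$ and which no edge enters from outside. By balance, no edge would leave that set, so the walk could not have reached it from $i$.

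Summing over paths gives $\mathbb EX_i=\omega_i^{\rm in}$ for all admissible weights. Now sum (A.5) over $v$ and $\pi$, and induct on the total degree. This yields $\mathbb E\prod_iX_i^{k_i}=\prod_i(\omega_i^{\rm in})_{k_i}$, and these moments determine the law. ∎

**The padded network.** For a closed core, fix a set $S$ of banks and $\kappa\in[n^{-1/3},1]$. Put $\hat\gamma=(1+\kappa)\gamma$, and give edge $i\to j$ weight $\gamma w_{ij}$. Make three changes, omitting edges of weight zero.

1. Give each bank a leak edge of weight $\kappa\gamma$ to an extra sink.
2. Give each bank $j$ an edge from its own extra source, with weight $\hat\gamma-\gamma\sum_iw_{ij}\ge\gamma(\kappa-n^{-1/3})$.
3. Split each bank in $S$ into a sink with its incoming edges and a source with its outgoing edges.

The source copies have inputs $\xi_k\sim\Gamma_{\hat\gamma}$. By Lemma 6, the outputs $(X_i)_{i\in S}$ are independent with law $\Gamma_{\hat\gamma}$. We realise row $j$ as $((1-\Lambda_j)\Pi_{j\cdot},\Lambda_j)$, where the $\Lambda_j\sim\operatorname{Beta}(\kappa\gamma,\gamma)$ are independent of each other and of $\Pi$.

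### A.4 The upper bound on repayment

*Proof of Proposition 2.* It suffices to prove the bound with $N^{1-2\epsilon}$ for $\epsilon<1/2$. If $\gamma\ge N^\epsilon$, it follows from $\operatorname{RR}\le1$ and (A.1). Assume $\gamma<N^\epsilon$.

Put $\sigma=\epsilon/10$ and $\rho=N^{-\sigma}$. Include each bank in $S$ independently with probability $\rho$, and form the padded network with $\kappa=n^{-1/3}$. Set

$$\hat\theta=\theta(\hat\gamma,N^{1-\epsilon}),\qquad L=\hat\gamma/\hat\theta,\qquad g_r=\Pr(\Gamma_{\hat\gamma+r}>L),\qquad T=\{i\in S:X_i>L\}.$$

Then $|T|$ is binomial with parameters $n$ and $\rho g_0$. We have

$$g_0\le\hat\theta g_1,\qquad g_1\ge\frac{L^{\hat\gamma}\exp(-L)}{\Gamma(\hat\gamma+1)}\ge cN^{5\sigma-1},\qquad g_2\le(1+1/\hat\theta)g_1\le Cg_1\log N.\tag{A.6}$$

These follow from comparing densities, Stirling's formula and integration by parts, respectively.

*A flow inequality.* For $k\in S$, start a padded walk at the source copy of $k$. Call it *timely* if it is absorbed in $S$ at a step between $(\log N)^2$ and $N^{2\sigma}$. Given the padded network and its inputs, let $f_k$ be the probability that the walk is timely and ends in $T$.

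Let $\phi_j$ be the probability that a $\Pi$-walk from $j$ visits $S$ and first does so in $T$, counting time zero. Then $\phi=\Pi\phi$ off $S$, $\phi=\mathbf1_T$ on $S$, and $(\Pi\phi)_k\ge f_k$. Since $\langle Ks\rangle=\langle s\rangle$, every profile in the proposition satisfies

$$\sum_{k\in S}s_kf_k-|T|\le\sum_j(Ks-s)_j\phi_j\le\sum_j\big(s_j-(Ks)_j\big)_+\le\frac nN.\tag{A.7}$$

*Concentration of $f_k$.* Condition on $k\in S$, and average over the rows and the rest of $S$. Until its first collision, a single walk makes only fresh draws. It fails to be timely with probability at most

$$\rho(\log N)^2+(1-\rho)^{\lfloor N^{2\sigma}\rfloor}+\kappa N^{2\sigma}+CN^{4\sigma}/n=O(N^{-\sigma/2}).$$

Two timely walks from $k$ share an endpoint only if a collision occurs or the second copies every step of the first. This has probability at most

$$CN^{4\sigma}/n+(1+\gamma_0)^{-(\log N)^2}=O(N^{4\sigma-1}).$$

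Write $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\xi_k\,\cdot\,]/\hat\gamma$. Apply (A.5) and Lemma 6 to each timely path, given $S$. This gives $\tilde{\mathbb E}f_k=g_1(1-O(N^{-\sigma/2}))$.

For the second moment, weighting by two paths adds both to the edge weights. Lemma 6 would then call for the input $\Gamma_{\hat\gamma+2}$ at $k$. The actual input is $\Gamma_{\hat\gamma+1}$, and outputs increase with inputs. So both endpoints lie in $T$ with probability at most $g_1^2$ if they differ, and at most $g_2$ if they coincide. By (A.6),

$$\tilde{\mathbb E}f_k^2\le g_1^2+CN^{4\sigma-1}g_2\le g_1^2(1+CN^{-\sigma}\log N).$$

Thus $\tilde{\mathbb E}|1-f_k/g_1|=O(N^{-\sigma/4})$. Chernoff's inequality gives $\Pr(\xi_k<x\hat\gamma)\le(3x)^{\gamma_0}$ for $x\le1/3$. Taking $x=N^{-\sigma/8}$, we get

$$\mathbb E(1-f_k/g_1)_+\le(3x)^{\gamma_0}+x^{-1}\tilde{\mathbb E}|1-f_k/g_1|\le N^{-c}.\tag{A.8}$$

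*Averaging over $S$.* By (A.7),

$$g_1\sum_{k\in S}s_k\le n\rho g_0+\frac nN+Z,\qquad Z=(|T|-n\rho g_0)_++\sum_{k\in S}(g_1-f_k)_+.$$

Fix $\Pi$ and $s$, and average over the auxiliary randomness. Since $S$ is independent of $\Pi$,

$$\langle s\rangle\le\hat\theta+\frac1{N\rho g_1}+\frac{\mathbb E[Z\mid\Pi]}{n\rho g_1}.$$

The second term is $O(N^{-4\sigma})$. The third does not depend on $s$. By (A.8) and the binomial variance, its mean is at most $(n\rho g_1)^{-1/2}+N^{-c}$. Finally, $\hat\theta\le\theta(\gamma,N^{1-2\epsilon})$ for large $n$. Markov's inequality completes the proof, with a smaller $c$. ∎

### A.5 The stationary circulation

This subsection concerns a closed core with $\gamma=\gamma_n\ge\gamma_0$. We bound a discounted circulation and then show that it dominates the stationary one.

**Lemma 7 (Discounted circulation).** *Fix $r\in(0,1)$. Put $\kappa=\exp(-\ell^r)$, $\zeta=1/(1+\kappa)$ and $U=\kappa\sum_{t\ge0}\zeta^tK^t\mathbf1$. Then $\|U\|_2=O_P(1)$. If $\epsilon\in(0,1)$ and $n\ge N=N_n\to\infty$, then whp*

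$$\#\{i:U_i>(1+\epsilon)/\theta(\gamma,N)\}\le nN^{-1-\epsilon/4}.$$

*Proof.* Fix $i$. Let $\tau$ be the time at which a $\Pi$-walk first visits $i$, counting time zero. Given $\Pi$, let $\phi_j$ be the mean of $\zeta^\tau$ from $j$. Put

$$H_i=\kappa\sum_j\phi_j,\qquad R_i=\zeta\sum_j\Pi_{ij}\phi_j.$$

The Markov property gives $U_i=H_i/(1-R_i)$. Neither $\phi$ nor $H_i$ depends on row $i$.

*First arrivals.* Use the padded network with $S=\{i\}$. By Jensen's inequality, a given path of $t$ steps avoids the leaks with mean probability at least $\zeta^t$. The extra sources therefore give

$$\mathbb E[X_i/\hat\gamma\mid\Pi]\ge(1-o(1))H_i,$$

with a deterministic error. The left side is dominated in convex order by $\Gamma_{\hat\gamma}/\hat\gamma$. Chernoff's inequality gives

$$\mathbb EH_i^2\le C,\qquad\Pr\big((1-o(1))H_i>y\big)\le\exp(-\gamma J(y))\quad(y\ge1).\tag{A.9}$$

*Returns.* Returns after $\kappa^{-2}$ steps contribute $o(1/n)$ to $R_i$. Fix $k\ge2$, and run $k$ walks from $i$, each until it returns or reaches that time. The probability of two collisions is $O(\kappa^{-8}n^{-2})=o(1/n)$.

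If all the walks return with only one collision, the first follows a simple cycle and the others copy every step. For a cycle of length $t$, this has probability at most $(C_0/n)\beta_k^t$. Hence

$$\sum_i\mathbb ER_i^k\le\frac{C_0\beta_k}{1-\beta_k}+o(1).\tag{A.10}$$

The probability that $\max_iR_i>1-1/k$ is at most four times this sum. As $k\to\infty$, $\beta_k\to0$ uniformly in $\gamma\ge\gamma_0$. Thus $\max_i(1-R_i)^{-1}=O_P(1)$, and (A.9) gives $\|U\|_2=O_P(1)$.

*Counting large entries.* Write $\theta=\theta(\gamma,N)$. By (A.9) and $J(ty)\ge tJ(y)$,

$$\Pr\big(H_i>(1+\epsilon/2)/\theta\big)\le N^{-1-\epsilon/3}$$

for large $n$. Whp at most $\frac12nN^{-1-\epsilon/4}$ banks have this property. Any other bank counted in the lemma has $R_i>\epsilon/4$. By (A.10) with $k=2$, the expected number of banks with $R_i>\epsilon/4$ is at most $C/\gamma+o(1)$. This suffices if $N\le\sqrt n$ or $\gamma\to\infty$.

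Passing to subsequences, it remains to treat bounded $\gamma$ and $N>\sqrt n$. Then $1/\theta\ge c\ell$, so whp every counted bank has $H_i=(1-R_i)U_i\ge\ell/\log\ell$. Given the other rows, $R_i$ has mean at most $C_0H_i/(\kappa n)$. By (A.9), the expected number of banks with $R_i>\epsilon/4$ and $H_i\ge\ell/\log\ell$ is at most

$$C\kappa^{-1}\max_i\mathbb E[H_i;\,H_i\ge\ell/\log\ell]\le C\exp(\ell^r-c\ell/\log\ell)\to0.\qquad∎$$

**Lemma 8 (Nearly invariant vectors).** *There is $C_1$ such that, for any deterministic $\eta=\eta_n\in[n^{-1/2},1/4]$ and $\lambda(\eta)=\exp(-C_1\log^2(1/\eta))$, the following statements hold whp.*

*(a) Let $v\ge0$ satisfy $\|v-Kv\|_1\le\lambda(\eta)$. If $v_i\ge\eta$ at $\eta n$ or more banks, then $v_i\ge\lambda(\eta)$ at more than $(1-\eta)n$ banks.*

*(b) If $\langle D\rangle=0$ and $\|D-KD\|_1\le\lambda(\eta)$, then for every vector $F$,*

$$\|D\|_1\le2\big(\eta+\sqrt\eta\,\|F\|_2+\|D-F\|_1\big).$$

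*Proof.* Consider sets $T\subseteq T'$ with $k=\min\{|T|,|T^c|\}\ge\eta n$ and $|T'\setminus T|\le c_0k/4$. By (A.2), $w(T,T'^c)\ge c_0k/2$. The function $(1+t/\gamma)^\gamma$ increases in $\gamma$, so (A.3) gives

$$\Pr\big(\Pi(T,T'^c)\le k/t\big)\le\exp(k)\,(1+t/\gamma_0)^{-\gamma_0c_0k/2}.$$

For each $k$ there are at most $2(3/\eta)^{2k}$ pairs. Take $t=\eta^{-C}$ with $C$ large and sum over $k\ge\eta n$. For some $C_2$, whp every such pair has $\Pi(T,T'^c)\ge\eta^{C_2}n$.

For (a), put $\lambda_r=\eta(\eta^{C_2}/3)^r$ and $T_r=\{i:v_i\ge\lambda_r\}$. If $(T_r,T_{r+1})$ is one of these pairs, then $Kv$ has total mass at least $3\lambda_{r+1}n$ outside $T_{r+1}$. The mass of $v$ there is at most $\lambda_{r+1}n$. This is impossible while $\lambda_{r+1}\ge\lambda(\eta)$.

Each step therefore adds at least $(c_0/4)\min\{|T_r|,|T_r^c|\}$ banks until $|T_r|>(1-\eta)n$. That takes $O(\log(1/\eta))$ steps, and a large $C_1$ keeps $\lambda_r\ge\lambda(\eta)$ throughout.

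For (b), note that $KD_+\ge(KD)_+$ and that $K$ preserves averages. Hence

$$\|D_+-KD_+\|_1=2\|(D_+-KD_+)_+\|_1\le2\|(D-KD)_+\|_1=\|D-KD\|_1.$$

The same holds for $D_-$. Their supports are disjoint, so by (a) one of them is at least $\eta$ at fewer than $\eta n$ banks. Its average is $\|D\|_1/2$, and the Cauchy–Schwarz inequality gives the bound. ∎

**Lemma 9 (Stationary circulation).** *Whp the fixed vectors of $K$ are the multiples of one vector $u\ge0$ with $\langle u\rangle=1$. The conclusions of Lemma 7 hold for $u$, with $\epsilon/8$ in place of $\epsilon/4$ in the exponent.*

*Proof.* Put $k=\lceil\ell\rceil$, $t=\lceil\ell^2\rceil$ and $Q_j=n\sum_i(\Pi^t)_{ji}^2$. Call bank $j$ *good* if $Q_j\le\ell^7$.

*Step 1. Many banks are unlikely to be all bad.* Condition on the rows of a set $\mathcal R$ of at most $\ell^2$ banks, and take distinct $j_1,\dots,j_k\notin\mathcal R$. From each in turn, run a pair of $t$-step walks, stopping a walk if it enters $\mathcal R$. The conditional mean of $\prod_l(Q_{j_l}/n)$ is at most the probability that every pair either enters $\mathcal R$ or shares an endpoint.

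On this event, assign to pair $l$ the first available item in the following list.

1. The fresh draw by which an earlier pair first visited $j_l$.
2. A fresh draw by pair $l$ onto $\mathcal R$ or onto a bank already visited.
3. The event that its second walk copies all $t$ steps of a first walk through new banks.

If neither of the first two exists, the third must occur. Distinct pairs receive distinct items, since a draw of the first kind lands on an unvisited bank outside $\mathcal R$.

Given the past, a step is a draw of either kind with probability $O(\ell^3/n)$. The third event has probability at most $(1+\gamma_0)^{-t}\le1/n$. There are at most $(2t+1)k=O(\ell^3)$ steps and copying events. A union bound over the $k$ assigned items shows that $\prod_lQ_{j_l}$ has conditional mean at most $(C\ell^6)^k$. Thus all $k$ banks are bad with conditional probability at most $(C/\ell)^k=o(1/n)$.

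*Step 2. Every bank reaches a good bank.* Put $\rho=\exp(-\ell^{3/5})$. We claim that whp, for every $j$, some $r\le k$ satisfies $\sum_{i\text{ good}}(\Pi^r)_{ji}\ge\rho$.

Suppose first that $\gamma>\ell^5$. Then $\mathbb E[(\Pi_{ij})^k]\le(C_0/n+k/\gamma)^k$, so whp all entries are at most $\ell^{-3}$. Draw $k$ destinations independently from row $j$. If the entry bound holds and the claim fails at $j$, they are distinct and all bad with probability at least $1/2$. Step 1 with $\mathcal R=\{j\}$ shows that this failure has probability $o(1/n)$.

Now suppose that $\gamma\le\ell^5$. By Sethuraman (1994), row $i$ assigns a sequence of sticks to independent labels drawn from $w_{i\cdot}$. The sticks are $B_l\prod_{m<l}(1-B_m)$, where the $B_l\sim\operatorname{Beta}(1,\gamma)$ are independent of each other and of the labels.

If every stick is below $\ell^{-6}$, then $B_l<2\ell^{-6}$ for all $l\le\ell^6/2$. Each of these events has probability at most $4/\ell$. So whp every row has a stick of length at least $\ell^{-6}$. Call a row *thin* if its second-largest stick is below $x=\exp(-\sqrt\ell)$. This has probability at most

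$$\Pr(B_1<x)+\Pr(1-B_1<\sqrt x)+\Pr(B_2<\sqrt x)\le\exp(-c\sqrt\ell).$$

Explore from $j$, revealing rows as needed. At a thin row follow the largest stick, and at any other row fork along the two largest. Abandon a branch if its label repeats a bank already met. Stop each branch just after its $d$-th fork, where $d=\lceil\log_2k\rceil+1$, without revealing the last bank's row.

The following events each have probability $o(1/n)$.

- Some branch meets $C\sqrt\ell$ consecutive thin rows, for a large $C$. Halt if this happens, so that only $O(\ell^{3/2})$ rows are revealed.
- Two repeats occur. This has probability $O(\ell^6/n^2)$.
- A repeat occurs before the first fork. Row $j$ must then be thin, so the probability is $O(\exp(-c\sqrt\ell)\,\ell/n)$.

Outside these events, at least $2^{d-1}\ge k$ distinct unrevealed endpoints remain. Each is reached by a path of length $O(d\sqrt\ell)\le k$ and probability at least $(x\ell^{-6C\sqrt\ell})^d\ge\rho$. The unrevealed rows keep their original law. By Step 1, some endpoint is good except with probability $o(1/n)$. A union bound over $j$ proves the claim.

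*Step 3. Walks forget their starting points.* Let $t_1=\lceil\exp(\sqrt\ell)\rceil$ and $G=t_1^{-1}\sum_{r<t_1}\Pi^r$. Lemma 7 with $r=1/2$ gives $\|G^\top\mathbf1\|_2=O_P(1)$, since $G^\top\mathbf1\le CU$.

For two good banks, let $v,v'$ be $n$ times their rows of $\Pi^t$. Put

$$D=G^\top(v-v'),\qquad F=G^\top\big(\min\{v,\ell^8\}-\min\{v',\ell^8\}\big).$$

Then $\|D-KD\|_1\le4/t_1$, $\|D-F\|_1\le2/\ell$ and $|F|\le\ell^8G^\top\mathbf1$. Lemma 8(b) with $\eta=\ell^{-18}$ gives $\|D\|_1=o_P(1)$, uniformly over good pairs.

Multiplying $G$ by $\Pi^r$ with $r\le t$ changes each row by at most $t/t_1=o(1)$ in total variation. The good rows of all the matrices $\Pi^rG$ with $r\le t$ are therefore within $o_P(1)$ of one probability vector. By Step 2, whp any two rows of $\Pi^kG$ share mass at least $\rho/2$.

It follows that $\Pi^kG$ contracts total variation by the factor $1-\rho/2$. This proves the statement about fixed vectors. Moreover, $\bar\Pi=(\Pi^kG)^{\lceil6\ell/\rho\rceil}$ satisfies $\bar\Pi_{ji}\ge u_i/n-n^{-2}$ for all $i,j$. It is a convex combination of powers of $\Pi$ with exponents at most $t_*=\exp(\ell^{2/3})$.

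*Step 4. Comparison.* Take $U$ from Lemma 7 with $r=3/4$. Then $\zeta^{t_*}\to1$, $\langle U\rangle=1+\kappa$ and $U\ge\zeta^{t_*}\bar\Pi^\top U$. Hence $u\le(1+o(1))U+1/n$. Apply Lemma 7 with $\epsilon/2$. ∎

### A.6 Equilibria of the closed core

*Proof of Theorem 3.* An equilibrium satisfies $s=\min\{1,Ks\}\le Ks$. Both sides have the same average, so $s=Ks$. Conversely, every fixed vector in $[0,1]^n$ is an equilibrium. Lemma 9 gives the stated description.

With $N=n$, the count in Lemma 9 is less than one. So whp $\max_iu_i\le(1+\epsilon)/\theta(\gamma_n,n)$. Proposition 2 with $N=n$, together with (A.1), gives the matching upper bound on $1/\max_iu_i$. ∎

*Proof of Theorem 4.* Drop the subscript on $\delta_n$ and $N_n$. We allow $a$ to be replaced by any $a'$ with $|a'|\le\bar a=|a|+2b+1$. An equilibrium of this game satisfies

$$s=\operatorname{clip}(Ks+\delta f),\qquad f=a'-bK(\mathbf1-s).$$

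Put $m=\langle s\rangle$. Then $\langle f\rangle=a'-b+bm$ and $|f|\le\bar a+b\bar z$. All errors below are uniform over $a'$ and over equilibria.

*Size and shape.* We have $s\le Ks+\bar a/N$. Proposition 2 with $N/\bar a$ and (A.1) give

$$m\le(1+o_P(1))\theta_n.\tag{A.11}$$

Also $\|s-Ks\|_1\le2\bar a/N$. Apply Lemma 8(b) with $D=F=s-mu$ and $\eta=(\log N)^{-4}$. By Lemma 9 and (A.1),

$$\|s-mu\|_1=O_P((\log N)^{-2})=o_P(\theta_n).$$

By the Cauchy–Schwarz inequality, $u_i\ge1/2$ at $n/(4\|u\|_2^2)$ or more banks. Apply Lemma 8(a) with a small fixed $\eta$. It shows that $u_i\ge\lambda(\eta)$ at all but $\eta n$ banks, with limiting probability as close to one as desired. Hence, for each fixed $\epsilon\in(0,1/4)$,

$$\#\{i:|s_i-mu_i|\ge\epsilon\theta_nu_i\}=o_P(n).\tag{A.12}$$

*Two sign conditions.* We claim that

$$\begin{aligned}m\le(1-2\epsilon)\theta_n&\ \Longrightarrow\ a'-b+bm\le o_P(1),\\ m\ge2\epsilon\theta_n&\ \Longrightarrow\ a'-b+bm\ge-o_P(1).\end{aligned}\tag{A.13}$$

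For any vector $D$, positivity of $K$ and conservation of mass give

$$\sum_{i:D_i>0}(KD-D)_i\le0.\tag{A.14}$$

For the second implication, take $D=s-(m-\epsilon\theta_n)u$ and $S=\{i:D_i>0\}$. On $S$ we have $s_i>0$, so $s_i-(Ks)_i\le\delta f_i$. Then (A.14) gives $\sum_Sf_i\ge0$. By (A.12), $|S^c|=o_P(n)$. Since $\|f\|_2=O_P(1)$, we obtain $\langle f\rangle\ge-o_P(1)$.

For the first implication, take $D=(m+\epsilon\theta_n)u-s$ and again $S=\{i:D_i>0\}$. Let $T=\{i:u_i>(1+\epsilon)/\theta_n\}$. On $S\setminus T$ we have $s_i<1$, so $s_i-(Ks)_i\ge\delta f_i$. At every bank, $s_i-(Ks)_i\ge-\bar z_i$. Thus (A.14) gives

$$\delta\sum_{S\setminus T}f_i\le\sum_T\bar z_i.$$

By Lemma 9, whp $|T|\le nN^{-1-\epsilon/8}$. If $N=n$, then $T$ is empty. Otherwise $N=1/\delta$, and Hölder's inequality with a high fixed moment of $\bar z$ makes the right side $o_P(n\delta)$. As $S\setminus T$ omits only $o_P(n)$ banks, $\langle f\rangle\le o_P(1)$. This proves (A.13).

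Take $a'=a$. Since $\epsilon$ is arbitrary, (A.11) and (A.13) place every ratio $m/\theta_n$ within $o_P(1)$ of the stated set. Equilibria always exist, so the two singleton cases are proved.

*Existence of three rates.* Suppose that $b(1-\theta_*)<a<b$, so that $b>0$ and $0<m_*<\theta_*$. Fix $0<m_0<m_*<m_1<\theta_*$.

Let $a'=a+b(m_1-\langle s\rangle)_+$ depend on the profile. The response is continuous, so Brouwer's theorem gives a fixed point. There $\langle f\rangle\ge b(m_1-m_*)>0$. By (A.11) and (A.13), $m=\theta_*+o_P(1)$. So whp $a'=a$, and the fixed point is an equilibrium of the original game. In the same way, the choice $a'=a-b(\langle s\rangle-m_0)_+$ gives an equilibrium with $m=o_P(1)$.

For the middle rate, choose $r>0$ with $[m_*-2r,m_*+2r]\subset(0,\theta_*)$. Add a variable $\mu\in[m_*-r,m_*+r]$. Update $s$ by the response with $a'=a+2b(\mu-\langle s\rangle)$, and update $\mu$ by projecting $2\mu-\langle s\rangle$ onto its interval. Brouwer's theorem gives a fixed point, at which

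$$\langle f\rangle=b(2\mu-m_*-m).$$

Here $2\mu-m_*\in[m_*-2r,m_*+2r]$. For small $\epsilon$, (A.13) whp excludes both $m\le2\epsilon\theta_n$ and $m\ge(1-2\epsilon)\theta_n$. Both implications then apply, and give $2\mu-m=m_*+o_P(1)$. The projection is therefore inactive whp, so $\mu=m$. Hence $a'=a$ and $m=m_*+o_P(1)$. ∎

*Proof of Corollary 5.* If the claim failed, there would be sequences $\delta_k\downarrow0$ and $n_k\ge1/\delta_k$ along which the probability stays bounded away from zero. The corresponding ceilings are asymptotic to $\gamma/\log(1/\delta_k)$, so $\theta_*=0$. Since $a<b$, this contradicts the first case of Theorem 4. ∎
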